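# Distance-Restricted Invariant GNNs with Provable Completeness on All Crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph neural networks (GNNs) for materials exchange scalar messages between atoms that lie within a cutoff distance. Such a model is complete if it separates any two non-congruent structures. Known completeness theorems for these models remove the cutoff, assume generic coordinates, or supply a lattice frame. We prove completeness without these assumptions by carrying the distance restriction of Zhou, Feng, Wang and Zhang from graphs to Euclidean space. Let $R$ be the radius of the largest hole in the structure. We show that the Folklore Weisfeiler-Leman test on triples of diameter at most $2R$ identifies every crystal in $\mathbb R^3$, and that the constant 2 is optimal for tuples of any size. We then show that bond lengths and bond angles, as used in DimeNet, already suffice once the cutoff exceeds a large absolute multiple of $R$. In contrast, they fail on a pair of binary alloys at every cutoff below $\sqrt6\,R$. The cutoffs do not depend on the unit cell, the symmetry or the smallest interatomic distance, and the positive results also cover aperiodic structures.

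## 1 Introduction

GNNs are a standard tool for predicting the properties of molecules and materials. Many of them are *invariant*: their hidden features are scalars computed from distances, as in SchNet [20], or from distances and angles, as in DimeNet [12]. In practice, atoms interact only within a cutoff $r$, which makes the cost of a layer linear in the number of atoms.

The basic measure of expressive power for these models is *completeness*, the ability to separate all non-congruent inputs. Distance-only message passing is incomplete at every cutoff [19]. Higher-order Weisfeiler-Leman tests and DimeNet are complete on finite point clouds when all atoms interact [6, 14, 16, 17]. On sparse graphs, separation is known for generic coordinates under a rigidity condition [21]. Neither positive result covers crystals, which have infinitely many atoms and non-generic coordinates.

To see the difficulty, suppose that a model has reconstructed the neighborhoods of two nearby atoms. It must still decide how the two pieces fit together. If their overlap is symmetric, there are several ways to join them, and a scalar message carries no orientation. Proofs for fully connected clouds typically avoid this problem by using the barycenter as a common reference point. A crystal has no barycenter. This leaves the following question open: **is invariant message passing with a finite cutoff complete on all crystals, and how large must the cutoff be?**

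Our starting point is an idea of Zhou et al. [25]. They observed that cycle counting is local, so the Folklore Weisfeiler-Leman test FWL(2) keeps much of its counting power when it colors only nearby pairs. We apply this principle to geometric reconstruction. **A structure whose holes have radius at most $R$ is assembled from Delaunay cells of diameter at most $2R$.** One may therefore hope that tuples of diameter $O(R)$ determine it. We prove that they do.

**Main contributions.**

1. We prove that four-body messages, passed between triples of atoms, identify **every** crystal at cutoff $2R$. This cutoff is **optimal**. The proof extends to higher dimensions and to finite clouds whose small Delaunay cells are connected.
2. We prove that three-body messages identify every crystal at cutoff $CR$, for an **absolute constant** $C$. They also suffice in every higher dimension, at a cutoff that depends in addition on the dimension and the smallest interatomic distance.
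3. We construct two binary alloys that three-body messages cannot separate at any cutoff below $\sqrt6\,R$. Thus three-body and four-body messages have **different completeness thresholds**, although both are complete on fully connected finite clouds in $\mathbb R^3$.

## 2 Preliminaries

### 2.1 Notations

A *configuration* is a nonempty set $X\subset\mathbb R^D$ with finitely many points in each bounded region. Its points are called *atoms*, and each carries a label. A *congruence* from $X$ to $Y$ is a label-preserving isometry $g$ with $gX=Y$. Reflections are allowed. A *crystal* is a configuration that is invariant, with its labels, under a full-rank lattice of translations.

We write $B(p,t)$ for the closed ball and $N_r(u)=X\cap B(u,r)$. For a tuple $\mathbf v$, let $N_r(\mathbf v)=\bigcap_iN_r(v_i)$, and let $\mathbf v[i\to w]$ be $\mathbf v$ with its $i$-th entry replaced by $w$. Multisets are written $\{\!\{\cdot\}\!\}$. The *covering radius* is
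$$R(X)=\sup_{p\in\mathbb R^D}\ \min_{x\in X}|p-x|.$$
It is finite for every crystal.

A ball is *empty* if its interior contains no atom. If the atoms on the boundary of an empty ball have a $D$-dimensional convex hull, that hull is a *Delaunay cell*. Its *radius* is the radius of the ball. We use the classical theorem that, when $R(X)<\infty$, the Delaunay cells form a face-to-face tiling of $\mathbb R^D$ with vertex set $X$ [5]. All cells then have radius at most $R(X)$. They are also *facet-connected*: any two are joined by a chain of cells in which consecutive cells share a facet.

The tests below assign a color to each atom. The *readout* of a crystal is the distribution of these colors over a unit cell.

**Definition 2.1 (Identification).** A test *identifies* $X$ if, whenever an atom $x\in X$ and an atom $y$ of any configuration $Y$ have the same color, there is a congruence from $X$ to $Y$ that sends $x$ to $y$.

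**Definition 2.2 (Completeness threshold).** The *threshold* of a test is the infimum of all $c$ with the following property. For every $r$, the test with cutoff $r$ gives different readouts to any two non-congruent crystals in $\mathbb R^3$ whose covering radii are at most $r/c$.

### 2.2 Geometric Weisfeiler-Leman tests

Each test colors certain tuples of atoms. The initial color $W^{(0)}$ of a tuple records its labels and its pairwise distances. Later colors are formal nested objects, which amounts to using injective hash functions shared by all inputs. The *stable color* $W$ is the sequence $(W^{(t)})_{t\ge0}$. The color of an atom $x$ is the stable color of $(x,\dots,x)$.

**The distance test.** The test $r$-DIS models two-body messages:
$$W^{(t+1)}(u)=\Big(W^{(t)}(u),\ \{\!\{(W^{(t)}(w),|w-u|):w\in N_r(u)\}\!\}\Big).$$

**The angle test.** The test $r$-ANG models three-body messages. It colors ordered pairs with $|u-v|\le r$ by
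$$W^{(t+1)}(u,v)=\Big(W^{(t)}(u,v),\ \{\!\{(W^{(t)}(w,u),|w-v|):w\in N_r(u)\}\!\}\Big).$$
Given the two bond lengths, $|w-v|$ carries the same information as the angle at $u$. This is the update of DimeNet in the form analyzed by Li et al. [17], where the endpoints of a bond take part in the aggregation.

## 3 Distance-restricted FWL($k$) GNNs in Euclidean space

### 3.1 $r$-DRFWL($k$) tests

For $k\ge2$, the test $r$-DRFWL($k$) colors the $k$-tuples of atoms **of diameter at most $r$**, with repetitions allowed. Its update is
$$W^{(t+1)}(\mathbf v)=\Big(W^{(t)}(\mathbf v),\ \{\!\{\big(W^{(t)}(\mathbf v[i\to w])\big)_{i=1}^k:w\in N_r(\mathbf v)\}\!\}\Big).$$
A message involves $k+1$ atoms. For $k=2$, this is the test of Zhou et al. [25] with Euclidean distance in place of shortest-path distance.

Suppose that a crystal has $n$ atoms per unit cell and that $|N_r(u)|\le\Delta$ for all $u$. For fixed $k$, one round stores $O(n\Delta^{k-1})$ colors and passes $O(n\Delta^k)$ messages. The angle test has the same cost as $k=2$.

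### 3.2 $r$-DRFWL($k$) GNNs

The neural version of each test replaces colors by vectors, and each multiset by a sum of messages computed by a multilayer perceptron (MLP). Further MLPs perform the initialization and the updates. The output is the mean of the atom features over a unit cell. The usual correspondence between tests and networks [23] takes the following form, which is proved in Appendix A.

**Proposition 3.1.** *Suppose that a test gives different readouts to two crystals, which together have $\nu$ translation classes of colored tuples. Then some instance of its neural version with $\nu$ layers separates them.*

## 4 The completeness of distance-restricted tests

We begin with four-body messages, which are the case $k=D=3$ of the following theorem.

**Theorem 4.1.** *Let $k\ge D\ge3$. The test $r$-DRFWL($k$) identifies every configuration $X\subset\mathbb R^D$ with $2R(X)\le r$.*

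For an alloy on the face-centered cubic lattice, this cutoff includes just the 18 atoms of the first two coordination shells, however large the unit cell is. Taking $Y=X$ in Definition 2.1 also shows that the atom colors are exactly the symmetry orbits. The same proof applies to finite clouds.

**Theorem 4.2.** *Let $k\ge D\ge3$ and let $X\subset\mathbb R^D$ be finite. Suppose that some facet-connected family of Delaunay cells of radius at most $r/2$ has every atom as a vertex. Then $r$-DRFWL($k$) identifies $X$ among the configurations with $|X|$ atoms.*

For three-body messages we obtain the following.

**Theorem 4.3.** *Let $X\subset\mathbb R^D$ have covering radius $R<\infty$. Both $r$-ANG and $2r$-DRFWL(2) identify $X$ in each of these cases:*

1. *$D=3$ and $r\ge5\cdot10^6R$;*
2. *$D\ge2$, distinct atoms are at distance at least $\varepsilon>0$, and $r\ge13(1+4R/\varepsilon)^{D(D+1)}R$.*

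Two negative results complete the picture.

**Theorem 4.4.** *There are two non-congruent crystals in $\mathbb R^3$, with two species and covering radius 1, that have equal readouts under $r$-ANG and $r$-DRFWL(2) for every $r<\sqrt6$, and under $r$-DIS for every $r$.*

**Theorem 4.5.** *For every $k\ge2$, the threshold of DRFWL($k$) is at least 2.*

The resulting thresholds in $\mathbb R^3$ are listed below. The first row is due to Pozdnyakov and Ceriotti [19].

| Test | Atoms per message | Threshold |
|---|---|---|
| DIS | 2 | $\infty$ |
| ANG | 3 | between $\sqrt6$ and $5\cdot10^6$ |
| DRFWL(2) | 3 | between $\sqrt6$ and $10^7$ |
| DRFWL($k$), $k\ge3$ | $k+1$ | exactly 2 |

Appendix B contains the proofs. We sketch the ideas here.

A triple locates a fourth atom only up to a reflection. Theorem 4.1 rests on the fact that **the colors of the faces of a Delaunay tetrahedron certify that its circumball is empty**. When we cross a face into the next cell, emptiness determines the correct side unless the two circumballs are mirror images. In that case the two candidates differ by a swap, which we resolve by removing the known candidate from the multiset.

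For Theorem 4.3, we first find atoms with boundedly many nearest neighbors spanning a plane. Seen from such an atom, all atoms in some large ball have different colors, and this fixes the geometry of that ball. **The ball then serves as a reference frame** for the whole neighborhood. Finally, we join neighborhoods along bonds that no nontrivial local symmetry fixes.

## 5 Related works

**Completeness of geometric GNNs.** Delle Rose et al. [6] prove that the $(D-1)$-dimensional test is complete on finite clouds in $\mathbb R^D$. Related complete networks appear in [14, 16]. Li et al. [17] prove completeness of DimeNet with infinite cutoffs, and Dym et al. [9] give a complete all-to-all architecture with vector features. For sparse graphs, Joshi et al. [15] exhibit limitations of invariant layers, and Sverdlov and Dym [21] characterize generic separation through global rigidity. To our knowledge, Theorems 4.1 and 4.3 are the first completeness results for purely local invariant message passing that cover all crystals.

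**Invariants of crystals.** Density fingerprints [10] and pointwise distance distributions [22] were proved complete for generic crystals. The isosets of Anosova and Kurlin [1] are complete, but they record whole clusters up to isometry, at a radius that can grow with the unit cell. Yan et al. [24] argue that radius-based molecular models are incomplete on crystals, and obtain complete graphs by adding angles to three chosen lattice vectors. Our results show that, up to reflection, no lattice frame is needed once the cutoff is a sufficient multiple of $R$.

**Sources of the techniques.** The distance restriction comes from [25], and other sparse higher-order tests appear in [18]. Lemma B.2 adapts the repeated-reflection argument of [6]. García et al. [11] reconstruct and propagate rows of a pair coloring for planar graphs, which is close in spirit to Lemma B.8. Their argument uses a global Gram matrix. Extending a congruence from cluster to cluster goes back to Delone et al. [7]. The descent in Lemma B.5 follows Dolbilin's argument for local rotation axes [8], and the last steps of Lemma B.8 use a standard idea from discrete tomography [13]. Theorem 4.4 is a geometric version of the parity construction of Cai, Fürer and Immerman [3].

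## 6 Conclusion and limitations

Invariant message passing with a finite cutoff is complete on all crystals as soon as a message involves three atoms. With four atoms per message, the optimal cutoff is twice the covering radius.

The three-body constant is far too large to be practical. We have not optimized it, and the exact threshold remains open. Our results concern exact coordinates and allow the depth to grow with the unit cell. They give no stability estimate under noise, and we report no experiments. Since the tests use only distances, they treat mirror images as congruent.

## Appendix A. Proofs for Section 3

*Proof of Proposition 3.1.* Colors are constant on translation classes. Each round refines the partition of the $\nu$ classes by color. Once a round leaves this partition unchanged, so do all later rounds. Hence $W^{(\nu)}$ and $W$ induce the same partition.

Only finitely many colors and messages occur in the first $\nu$ rounds, and an MLP can interpolate any function on a finite set. We can therefore encode colors and messages as one-hot vectors. Sums then determine multisets, and the mean of the final atom features is the readout. ∎

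The next lemma collects the properties of stable colors that we use. Primes denote atoms of a second configuration, which may equal the first.

**Lemma A.1.**

**(P)** *Consider $r$-ANG or $2r$-DRFWL(2). Suppose that $|u-v|\le r$ and $W(u,v)=W(u',v')$. Then $W(v,u)=W(v',u')$, and there is a bijection $\sigma:N_r(u)\to N_r(u')$ with*
$$W(u,w)=W(u',\sigma w),\qquad |w-v|=|\sigma w-v'|\qquad\text{for all }w\in N_r(u).$$

**(Q)** *Consider $r$-DRFWL($k$) with $k\ge D\ge2$. Color a $D$-tuple by padding it to length $k$ with copies of its last entry. Suppose that $W(T)=W(T')$. Then the equality survives any common reordering, and there is a bijection $\sigma:N_r(T)\to N_r(T')$ with*
$$W(T[i\to w])=W(T'[i\to\sigma w])\qquad\text{for all }w\in N_r(T),\ 1\le i\le D.$$
*In particular, $w$ and $\sigma w$ have equal distances to corresponding entries of $T$ and $T'$.*

*Proof.* If two stable colors agree, then for each $t$ some bijection matches their round-$t$ messages. These nonempty finite sets of bijections are nested, because $W^{(t+1)}$ determines $W^{(t)}$. So a single bijection $\sigma$ works for all $t$.

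For $r$-ANG, this gives $W(w,u)=W(\sigma w,u')$ and $|w-v|=|\sigma w-v'|$. Taking $w=v$ gives $\sigma v=v'$, and hence $W(v,u)=W(v',u')$. Applying this reversal to each pair $(w,u)$ proves (P).

For DRFWL($k$), induction on $t$ shows that equality of colors survives a common permutation of the entries. It also survives overwriting one entry by another, since $\sigma$ preserves distances to the entries and so sends $v_j$ to $v_j'$. These two operations generate all maps $f:\{1,\dots,k\}\to\{1,\dots,k\}$. Thus equality passes to every tuple $(v_{f(1)},\dots,v_{f(k)})$. If $\mathbf v$ is the padded form of $T$, then the padded form of $T[i\to w]$ consists of entries of $\mathbf v[i\to w]$. This proves (Q).

Finally, for $2r$-DRFWL(2), we have $N_r(u)\subset N_{2r}(u)\cap N_{2r}(v)$, and likewise for $u',v'$. Since $\sigma$ preserves the distance to $u$, restricting it to $N_r(u)$ proves (P). ∎

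## Appendix B. Proofs of theorems in Section 4

### B.1 Proofs of Theorems 4.1 and 4.2

Throughout this subsection, $k\ge D\ge3$. A *simplex* is a set of $D+1$ affinely independent points, identified with its convex hull where convenient. We need four lemmas.

**Lemma B.1.** *Let $y$ be an interior point of a simplex. Then the reflection of $y$ in some facet hyperplane lies in the interior of the circumball.*

*Proof.* Put $y=0$. Write $\sum_i\lambda_iv_i=0$, where $v_0,\dots,v_D$ are the vertices, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Let the facet opposite $v_i$ have equation $\langle w_i,x\rangle=1$. The $i$-th barycentric coordinate of $x$ is then $\lambda_i(1-\langle w_i,x\rangle)$. These coordinates sum to 1, and the $i$-th equals 1 at $v_i$. Therefore
$$\sum_i\lambda_iw_i=0,\qquad\sum_i\lambda_i\langle w_i,v_i\rangle=\sum_i(\lambda_i-1)=-D.$$

Write the circumsphere as $|x|^2-2\langle o,x\rangle=p$. Averaging over the vertices with weights $\lambda_i$ gives $p=\sum_i\lambda_i|v_i|^2$. The $i$-th reflection of $0$ is $2w_i/|w_i|^2$. If it is not interior to the circumball, then
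$$4-4\langle o,w_i\rangle\ge p|w_i|^2.$$
Suppose that this holds for every $i$. Averaging and applying the Cauchy–Schwarz inequality gives
$$4\ge\Big(\sum_i\lambda_i|v_i|^2\Big)\Big(\sum_i\lambda_i|w_i|^2\Big)\ge D^2,$$
which contradicts $D\ge3$. ∎

Fix configurations $X,Y$ and let $g$ be an isometry. A $D$-tuple $T$ of atoms of $X$, of diameter at most $r$, is *$g$-matched* if $gT\subset Y$ and $W(T)=W(gT)$. By (Q), this does not depend on the order of $T$. A simplex is *$g$-matched* if all its facets are. We write $T+a$ for $T\cup\{a\}$.

Let $T$ be affinely independent and $g$-matched. Let $\rho$ be the reflection in its hyperplane, and let $\sigma$ be the bijection from (Q). The distances to $T$ determine a point up to $\rho$. Hence, for every $x\in\mathbb R^D$ within distance $r$ of all entries of $T$,
$$\sigma\big(X\cap\{x,\rho x\}\big)=Y\cap\{gx,g\rho x\}.\tag{1}$$

**Lemma B.2.** *Let $S$ be a $g$-matched simplex inscribed in an empty ball $B$ of $X$ of radius at most $r/2$. Then $g(X\cap B)=Y\cap gB$ as unlabeled sets.*

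*Proof.* Let $S=\{v_0,\dots,v_D\}$, and let $\rho_i$ be the reflection in the facet opposite $v_i$. Put
$$\Omega=\bigcap_iB(v_i,r)\supset B,\qquad\mu(x)=\mathbf 1[x\in X]-\mathbf 1[gx\in Y].$$
By (1), we have $\mu(\rho_ix)=-\mu(x)$ for all $x\in\Omega$ and all $i$. In particular, $\mu$ vanishes at the points of $\Omega$ that lie on a facet hyperplane.

Suppose that $\mu$ does not vanish on $\Omega$. Its support in $\Omega$ is finite, so we can choose $x$ in this support that minimizes $\sum_i|x-v_i|^2$. If the $i$-th facet hyperplane separated $x$ from $v_i$, then $\rho_ix$ would be closer to $v_i$ and equally far from the other vertices. It would lie in $\Omega$ and in the support of $\mu$, contradicting minimality.

Hence $x$ is interior to $S$, and so interior to $B$. Thus $x\notin X$ and $\mu(x)=-1$. It follows that $\mu(\rho_ix)=1$, and so $\rho_ix\in X$, for every $i$. By Lemma B.1, one of these atoms is interior to $B$, a contradiction. ∎

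**Lemma B.3.** *Let $T+a$ and $T+b$ be simplices of atoms of $X$, with $a$ and $b$ on opposite sides of $T$. Suppose that they are inscribed in empty balls $B_1$ and $B_2$, possibly equal, of radius at most $r/2$. If $T+a$ is $g$-matched, then $T+b^*$ is $g$-matched for some atom $b^*\in\partial B_2$ on the same side as $b$.*

*Proof.* Take $\rho$ and $\sigma$ as in (1). If $\sigma b=gb$, take $b^*=b$. Otherwise $\sigma b=g\rho b$, so $T+b$ is $g\rho$-matched.

By Lemma B.2, neither $B_1$ nor $\rho B_2$ has a point of $g^{-1}Y$ in its interior. Let $\pi_1$ and $\pi_2$ be the power functions of these two balls, that is, the squared distance to the center minus the squared radius. The difference $\pi_2-\pi_1$ is affine and vanishes on the hyperplane of $T$. The points $a\in\partial B_1$ and $\rho b\in\partial(\rho B_2)$ both belong to $g^{-1}Y$. Hence the difference is nonnegative at $a$ and nonpositive at $\rho b$. These two points lie strictly on the same side of $T$, so the difference is identically zero. Thus $B_1=\rho B_2$.

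Put $b^*=\rho a\in\partial B_2$. Since $g\rho b^*=ga\in Y$, Lemma B.2 applied to $T+b$ and $g\rho$ gives $b^*\in X$. By (1), $\sigma$ maps $\{a,b^*\}$ onto $\{ga,gb^*\}$. If $\sigma b^*=gb^*$, we are done. Otherwise $\sigma b^*=ga$ and $\sigma a=gb^*$. For every $i$ we then have
$$W(T[i\to b^*])=W((gT)[i\to ga])=W(T[i\to a])=W((gT)[i\to gb^*]),$$
where the middle equality holds because $T+a$ is $g$-matched. So $T+b^*$ is $g$-matched in this case too. ∎

Call a Delaunay cell *reached* if some simplex formed by its vertices is $g$-matched.

**Lemma B.4.** *A reached cell $P$ of radius at most $r/2$ is covered by the $g$-matched simplices formed by its vertices. Every cell of radius at most $r/2$ that shares a facet with $P$ is also reached.*

*Proof.* Let $U$ be the union of these simplices. It is closed and has nonempty interior. Let $E$ be the union of the affine hulls of all sets of at most $D-1$ vertices of $P$. Each of these hulls has codimension at least 2.

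Suppose that $U\ne P$. Choose a segment from $\operatorname{int}U$ to $(\operatorname{int}P)\setminus U$ that avoids $E$. Its last point $z$ in $U$ lies in the relative interior of a facet $T$ of a matched simplex. Since $z\in\operatorname{int}P$, the cell has a vertex on the other side of $T$. Lemma B.3 with $B_1=B_2$ gives a matched simplex in $P$ with facet $T$ on that side. Then $z\in\operatorname{int}U$, a contradiction.

Now let $P^*$ be a neighboring cell, and choose a point of the common facet outside $E$. A matched simplex in $P$ that contains this point has a facet $T$ inside the common facet. Apply Lemma B.3 with $b$ any vertex of $P^*$ outside the common facet. ∎

We can now prove the two theorems, which we repeat in a combined form.

**Theorems 4.1 and 4.2.** *Let $x\in X$ and $y\in Y$ have the same color under $r$-DRFWL($k$). Suppose either that $2R(X)\le r$, or that $|X|=|Y|<\infty$ and $X$ satisfies the hypothesis of Theorem 4.2. Then some congruence from $X$ to $Y$ sends $x$ to $y$.*

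*Proof.* In both cases, a facet-connected family of cells of radius at most $r/2$ has vertex set $X$. Choose a simplex $S=\{x,v_1,\dots,v_D\}$ among the vertices of one such cell.

Start from the $D$-tuples $(x,\dots,x)$ and $(y,\dots,y)$. Use (Q) to insert $v_1,\dots,v_{D-1}$ one at a time, keeping the first entry. Then apply (Q) once more with $w=v_D$. We obtain atoms $y,v_1',\dots,v_D'$ of $Y$ with the same pairwise distances and the same facet colors as $S$. So $S$ is $g$-matched for an isometry $g$ with $gx=y$.

By Lemma B.4, every cell of the family is covered by $g$-matched simplices. Each atom of $X$ is an extreme point of such a cell, and hence a vertex of a matched simplex. So $g$ maps $X$ into $Y$ and preserves labels. In the finite case, $g$ is onto because $|X|=|Y|$. In the other case, the circumballs of the cells cover $\mathbb R^D$, and $g$ is onto by Lemma B.2. ∎

### B.2 Proof of Theorem 4.3

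Write $R=R(X)$. Apart from the initial colors, this subsection uses only property (P), so it applies to both tests.

A *shell* of an atom $u$ is a set $X\cap\partial B(u,t)$ with $0<t\le2R$. We call $u$ *$M$-tame* if some union $A$ of its shells has at most $M$ atoms and $A\cup\{u\}$ has affine dimension at least $D-1$. We fix one such set $A$ for each tame atom.

**Lemma B.5.** *If $D=3$, every ball of radius $68R$ contains a 32-tame atom. In any dimension, if distinct atoms are at distance at least $\varepsilon$, every atom is $\lfloor(1+4R/\varepsilon)^D\rfloor$-tame.*

*Proof.* Every atom $u$ is a vertex of a Delaunay cell, so $N_{2R}(u)$ has full affine dimension. The second claim follows by taking $A=N_{2R}(u)\setminus\{u\}$ and packing balls of radius $\varepsilon/2$ into $B(u,2R+\varepsilon/2)$.

Let $D=3$. Let $s(u)\le2R$ be the least $t$ for which $N_t(u)$ is not collinear. Start at an atom within distance $R$ of the center of the given ball. Whenever some atom $v$ satisfies
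$$|v-u|=s(u)\quad\text{and}\quad s(v)<0.97\,s(u),$$
move from $u$ to $v$. The total distance traveled is at most $2R/0.03<67R$, and no atom is visited twice. So the process stops at an atom $u$ in the given ball.

Let $Z$ be the shell of $u$ of radius $s=s(u)$. Three distinct points on a sphere are not collinear. Since $s(v)\ge0.97s$ for each $v\in Z$, each such $v$ has at most one other atom of $Z$ at distance less than $0.97s$. Hence $Z$ splits into two sets, in each of which all distances are at least $0.97s$.

Within either set, the open spherical caps of angular radius $\theta=\arcsin0.485$ around the atoms are disjoint. Since $\cos^2\theta=0.764775<(7/8)^2$, each cap covers a fraction $(1-\cos\theta)/2>1/16$ of the sphere. Thus $|Z|\le30$.

If $Z$ is the innermost nonempty shell, take $A=Z$. Otherwise, the atoms at distance less than $s$ from $u$ span a line through $u$. The innermost nonempty shell then has at most two atoms, and $Z$ contains an atom off this line. Take $A$ to be the union of these two shells. ∎

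**Lemma B.6.** *Given at most $j$ hyperplanes, a point $p$ and $t>0$, the ball $B(p,(j+2)t)$ contains a ball of radius $t$ that meets none of the hyperplanes.*

*Proof.* Bang's theorem [2] states that slabs covering a convex body have total width at least the minimal width of the body. So $j$ slabs of width $2t$ cannot cover $B(p,(j+1)t)$. Center the slabs on the hyperplanes, and take an uncovered point as the center of the required ball. ∎

Fix $M$, write "tame" for "$M$-tame", and put
$$h=\binom M2+1,\qquad m=2M^{D-1}.$$
The *walls* of a tame atom $u$ are the hyperplanes $\{x:\langle a-b,x-u\rangle=0\}$ for distinct $a,b\in A$, together with the affine hull of $A\cup\{u\}$ if it is a hyperplane. There are at most $h$ walls. The *classes* at $u$ are the fibers of $w\mapsto W(u,w)$ on $N_r(u)$.

**Lemma B.7.** *Let $u$ be tame and $r\ge2R$.*

1. *Every class at $u$ has at most $m$ atoms.*
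2. *A ball that meets no wall contains at most one atom of each class.*
3. *An isometry that fixes $u$, preserves $A$ and fixes a point on no wall is the identity.*

*Proof.* Put $u=0$, and let $x,y$ belong to the same class. Then $|x|=|y|$. The bijection in (P) preserves norms, so it permutes $A$. Consequently
$$\{\!\{\langle a,x\rangle:a\in A\}\!\}=\{\!\{\langle a,y\rangle:a\in A\}\!\}.\tag{2}$$

For part 1, fix $x$ and choose $D-1$ linearly independent elements of $A$. By (2), each has at most $M$ possible inner products with $y$. These inner products and $|y|$ leave at most two choices for $y$.

For part 2, the functions $\langle a,\cdot\rangle$ have the same strict order throughout the ball. If $x$ and $y$ both lie in it, (2) gives $\langle a,x\rangle=\langle a,y\rangle$ for every $a\in A$. So either $x=y$, or $A$ spans a hyperplane and $x,y$ are distinct mirror images in it. The latter is impossible, because that hyperplane is a wall.

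For part 3, let the isometry $\gamma$ fix a point $x$ on no wall. Then $\langle\gamma a,x\rangle=\langle a,x\rangle$, so $\gamma a=a$ for all $a\in A$. The set $A\cup\{x\}$ spans $\mathbb R^D$, so $\gamma$ is the identity. ∎

We say that an isometry $g$ *respects* an atom $u\in X$ if $gu\in Y$, $gN_r(u)=N_r(gu)$, and $W(u,w)=W(gu,gw)$ for all $w\in N_r(u)$.

**Lemma B.8.** *Let $u$ be tame and $r\ge4(h+2)(m+2)R$. If $v\in N_r(u)$ and $W(u,v)=W(u',v')$ with $u',v'\in Y$, then some isometry $g$ respects $u$ and satisfies $gu=u'$ and $gv=v'$.*

*Proof.* Translate both configurations so that $u=u'=0$. In this proof, the *color* of an atom $w$ means $W(0,w)$. Put $\delta=(m+2)R$. Lemma B.6 with $t=R$ shows that
$$\text{the atoms of $X$ in a ball of radius $\delta$ cannot be covered by $m$ hyperplanes.}\tag{3}$$

*Step 1: choosing a reference ball.* By Lemma B.6, some ball $B(q,4\delta)\subset B(0,r)$ meets no wall. By (3) and Lemma B.7(1), some atom $p\in X\cap B(q,\delta)$ lies on none of the perpendicular bisectors between $v$ and the other atoms of its class.

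Property (P) for $(0,v)$ gives an atom $p'\in Y$ with the color of $p$ and with $|p'-v'|=|p-v|$. Let $\sigma$ be the bijection that (P) gives for $(0,p)$ and $(0,p')$. Then $\sigma p=p'$. Put $C=X\cap B(p,\delta)$.

*Step 2: $\sigma$ preserves distances on $C$.* Let $x,y\in C$. Both $\sigma x$ and $\sigma y$ lie in $B(p',\delta)$. Apply (P) from $(0,\sigma x)$ back to $(0,x)$. This gives an atom $y^*\in X$ with the color of $y$ and with
$$|y^*-x|=|\sigma y-\sigma x|\le2\delta.$$
Both $y$ and $y^*$ lie in $B(q,4\delta)$, so $y^*=y$ by Lemma B.7(2). Thus $\sigma$ preserves distances on $C$. It also preserves norms, so it agrees on $C$ with an orthogonal map $g$.

*Step 3: $g$ respects $u$.* Let $w\in N_r(u)$, and let $K'$ be the set of atoms in $N_r(u')$ with the color of $w$. Since $\sigma$ is a color-preserving bijection, $|K'|\le m$. For each $x\in C$, property (P) for $(0,x)$ and $(0,gx)$ gives some $w'\in K'$ with
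$$|x-w|=|gx-w'|=|x-g^{-1}w'|.$$
If $gw\notin K'$, then $C$ is covered by the at most $m$ bisectors between $w$ and the points of $g^{-1}K'$. This contradicts (3). Hence $g$ maps $N_r(u)$ into $N_r(u')$ and preserves colors. The two sets have equal size, so the map is onto.

*Step 4: $gv=v'$.* By Step 3, the atom $g^{-1}v'$ lies in the class of $v$. Moreover, $|g^{-1}v'-p|=|v'-p'|=|v-p|$. By the choice of $p$, it equals $v$. ∎

Theorem 4.3 follows from the more general statement below.

**Theorem B.9.** *Suppose that every ball of radius $L$ contains an $M$-tame atom, and that*
$$r\ge(h+2)\max\{4(m+2)R,\ 3L\}+2R.\tag{4}$$
*Then $r$-ANG and $2r$-DRFWL(2) identify $X$.*

*Proof.* Let $W(x,x)=W(y,y)$ with $x\in X$ and $y\in Y$. Choose a tame atom $u_0$ within distance $L$ of $x$. By (P), there is $u_0'\in Y$ with $W(x,u_0)=W(y,u_0')$, and hence $W(u_0,x)=W(u_0',y)$. Lemma B.8 gives an isometry $g$ that respects $u_0$ and sends $x$ to $y$. We show that $g$ is a congruence.

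*Propagation.* Suppose that $g$ respects a tame atom $u$. Let $v$ be a tame atom on no wall of $u$, with $|u-v|\le r-2R$. Then $W(v,u)=W(gv,gu)$. By Lemma B.8, some isometry $g_1$ respects $v$ and agrees with $g$ on $u$ and $v$.

Since $B(u,2R)\subset B(v,r)$, both $g$ and $g_1$ map $N_{2R}(u)$ onto $N_{2R}(gu)$. So $g^{-1}g_1$ fixes $u$ and $v$ and preserves every shell of $u$. By Lemma B.7(3), $g_1=g$. Thus $g$ respects $v$.

*Covering space.* Put $\lambda=(h+2)L$ and fix $z\in\mathbb R^D$. Suppose that $g$ respects a tame atom $u$ with $|u-z|>2\lambda$. Let $p$ be the point of the segment from $u$ to $z$ at distance $2\lambda$ from $u$. By Lemma B.6 with $t=L$, there is a tame atom $v\in B(p,\lambda)$ on no wall of $u$. It satisfies
$$|v-u|\le3\lambda\le r-2R,\qquad|v-z|\le|u-z|-\lambda.$$
So $g$ respects $v$. Starting from $u_0$, after finitely many such steps we find that $g$ respects an atom within distance $2\lambda\le r$ of $z$. Therefore $z\in X$ if and only if $gz\in Y$, and in that case the labels agree. ∎

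*Proof of Theorem 4.3.* In case 1, Lemma B.5 gives $M=32$ and $L=68R$. Then $h=497$ and $m=2048$, and the right side of (4) is $4{,}091{,}802\,R$.

In case 2, take $L=R$ and $M=\lfloor(1+4R/\varepsilon)^D\rfloor$. Since $\varepsilon\le2R$, we have $M\ge9$, so $h+2\le M^2$ and $m+2\le3M^{D-1}$. The right side of (4) is then at most $13M^{D+1}R$. ∎

### B.3 Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* Both crystals occupy the face-centered cubic lattice
$$F=\{x\in\mathbb Z^3:x_1+x_2+x_3\text{ is even}\},$$
whose covering radius is 1 [4]. The *type* of an atom is its residue modulo 2, which is one of $000$, $011$, $101$, $110$. In $X$, give the atom $x$ the label
$$\chi(x)=(-1)^{\lfloor x_1/2\rfloor+\lfloor x_2/2\rfloor+\lfloor x_3/2\rfloor}.$$
Obtain $Y$ by reversing the labels of all atoms of type $000$. Both crystals have period lattice $4\mathbb Z^3$.

*The crystals are not congruent.* Consider any four atoms at pairwise distance $\sqrt2$; such quadruples exist. They have four different types, and their values in each coordinate differ by at most 1. So in each coordinate they take two values, each twice. The product of their labels is therefore $+1$ in $X$ and $-1$ in $Y$.

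*Moving the discrepancy.* Call a plane $x_i=n$ with $n\in\mathbb Z$ a *mirror*. The reflection in it preserves $F$ and every type, and multiplies $\chi(x)$ by $(-1)^{n-x_i}$. It thus reverses $\chi$ on exactly the two types that do not meet the mirror.

Call a product $g$ of such reflections a *$\tau$-map* if the label of $gx$ in $Y$ differs from the label of $x$ in $X$ exactly when $x$ has type $\tau$. The identity is a $000$-map. If $g$ is a $\tau$-map and a reflection $\rho$ reverses the types $\tau$ and $\tau'$, then $g\rho$ is a $\tau'$-map.

Let $|u-v|<\sqrt6$, and let $\tau$ be a type that neither atom has. We claim that some mirror through $u$ and $v$ reverses $\tau$. There are two cases.

- If $u-v$ is a permutation of $(\pm1,\pm1,0)$, the mirror through both atoms meets exactly their two types. It therefore reverses $\tau$.
- Otherwise $u-v$ is zero or a permutation of $(\pm2,0,0)$. The atoms then have the same type and agree in at least two coordinates. Their type differs from $\tau$ in two coordinates. Some coordinate $i$ has both properties, and the mirror $x_i=u_i$ works.

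*The colors agree.* Fix $r<\sqrt6$ and either three-body test. We prove by induction on $t$ that
$$W_X^{(t)}(u,v)=W_Y^{(t)}(gu,gv)$$
whenever $g$ is a $\tau$-map, $|u-v|\le r$, and neither $u$ nor $v$ has type $\tau$. The case $t=0$ is immediate.

For the induction step, let $\rho$ be the reflection in a mirror through $u$ and $v$ that reverses $\tau$. Let $\tau'$ be the other type that it reverses. Neither $u$ nor $v$ has type $\tau'$, since both lie on the mirror. Define
$$\sigma w=\begin{cases}g\rho w,&\text{if $w$ has type }\tau,\\ gw,&\text{otherwise.}\end{cases}$$
This is a bijection of $F$, because $g$ and $g\rho$ permute the atoms of each type.

For each $w$, the triple $(u,v,w)$ is sent to $(gu,gv,\sigma w)$ by one of the maps $g$ and $g\rho$, and the exceptional type of that map does not occur in the triple. So all distances in the triple are preserved. By induction, so are the round-$t$ colors of all its pairs within the cutoff. Hence $\sigma$ matches the messages of $(u,v)$ with those of $(gu,gv)$, which completes the induction. The same argument with $u=v$ applies to $r$-DIS at every cutoff.

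Finally, use the reflection in $x_1=1$, which is a $011$-map, on the atoms of type $000$, and use the identity on all other atoms. This gives a bijection of $F/4\mathbb Z^3$ that preserves atom colors. The readouts are therefore equal. ∎

*Proof of Theorem 4.5.* Let $0<\varepsilon<1$. Let $X$ be the lattice generated by $(\varepsilon,0,0)$, $(0,\varepsilon,0)$ and $(0,0,2)$, with a single label. Obtain $Y$ by replacing the last generator with $(\varepsilon/2,\varepsilon/2,2)$. Both covering radii are at most $\sqrt{1+\varepsilon^2/2}$.

In each lattice, the horizontal layers are the components of the graph that joins atoms at distance $\varepsilon$. The least distance between different layers is $2$ in $X$ and $\sqrt{4+\varepsilon^2/2}$ in $Y$. So the lattices are not congruent.

For $r<2$, every colored tuple and every message stays within one layer. Each layer is the same square lattice up to translation, so all atoms of $X$ and $Y$ receive the same color. Letting $r\to2$ and $\varepsilon\to0$ proves the theorem. ∎
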